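# A Balls-and-Bins Proof of Tight Dimensionality Reduction for Low Degree Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tensorized Random Projection is an $m\times n^q$ matrix whose rows are independent tensor products of $q$ random sign vectors, scaled by $1/\sqrt m$. Meister, Sarlos and Woodruff (NeurIPS, 2019) analyzed its composition with CountSketch. For constant $q$, they proved that $m=\Theta(\epsilon^{-2}\log(1/(\epsilon\delta))+\epsilon^{-1}\log^q(1/(\epsilon\delta)))$ rows preserve the squared norm of any fixed vector up to a factor $1\pm\epsilon$ with probability $1-\delta$. The simplest earlier proof we know, due to Ahle and Knudsen, improves $1/(\epsilon\delta)$ to $1/\delta$. It relies on Latała's theorem on moments of sums of independent random variables.

We give a self-contained proof of the improved bound that takes about a page and has small explicit constants. We bound the $p$-th moment of the error by throwing $p$ balls into $m$ bins and computing the expected cost of a single throw. The only tail bound needed is Markov's inequality.

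## 1 Introduction

A *sketch* is a random linear map that shortens vectors while nearly preserving their Euclidean geometry. Sketches are especially useful in kernel methods, where feature vectors are too long to write down. For the polynomial kernel of degree $q$, the feature vector of a point of $\mathbb R^n$ is its $q$-th tensor power. One therefore wants to sketch a tensor product $x^1\otimes\cdots\otimes x^q$ directly from its factors.

An unstructured Johnson-Lindenstrauss transform [9] has few rows, but it must read up to $n^q$ coordinates. TensorSketch [14] works on the factors, but its size is polynomial in $1/\delta$, where $\delta$ is the failure probability. The Tensorized Random Projection of Kar and Karnick [11] also works on the factors. Meister, Sarlos and Woodruff [13], and in parallel Ahle and Knudsen [2] (later merged into [1]), showed that its size need only be polylogarithmic in $1/\delta$. For constant $q$, the bound of [1, 2] is

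$$m=O\big(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^q(1/\delta)\big). \tag{1}$$

Matching lower bounds for this sketch are given in [1, 2, 13].

The squared norm of the sketch is an average of $m$ independent terms, so (1) may look like an exercise. The difficulty is that for $q\ge2$ the terms are not uniformly subexponential, and truncation followed by Bernstein's inequality loses a logarithm. The proof in [13] uses the Hanson-Wright inequality and a level-set argument. The proof in [1, 2] uses Latała's theorem [12]. It is natural to ask whether any such tool is needed.

### 1.1 Our Contributions

We prove (1), and with it the main theorem of [13], from first principles. The bound is known, and our contribution is the proof.

Write the error of the sketch as $\frac1m\sum_\ell Z_\ell$, with one term per row. A term in the expansion of its $p$-th power corresponds to a way of throwing $p$ balls into $m$ bins. A bin with $k$ balls contributes a factor of at most $1^q\cdot3^q\cdots(2k-1)^q$, which we can charge to its balls in order of arrival. A bin that ends with exactly one ball contributes zero. We may therefore multiply the charge of each bin's first ball by a small number $\theta$, provided we divide the charge of its second ball by $\theta$. Whatever has happened so far, the expected charge of the next ball is then at most

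$$\theta+\frac{3^qp}{\theta m}+\frac{(3p)^q}{m}.$$

Taking $\theta\approx\epsilon$ and $p\approx\log(1/\delta)$, one reads off both terms of (1). This calculation replaces Latała's theorem and the optimization needed to apply it. It involves no symmetrization, truncation, generating function, or estimate of a multinomial coefficient. Appendix A compares the proofs in more detail.

Several ingredients come from earlier work. The plan of bounding the moments of one row and then one moment of the average is that of Ahle and Knudsen. Our one-row estimate is their generalized Khintchine inequality [2, Lemma 2] for even moments, and we include its standard proof, a tensorization argument of the kind used by Bonami [5] (see also [4, Lemma 2.4]). Building the terms of a moment expansion one step at a time, while separating new indices from repeated ones, is familiar from Füredi and Komlós [8] and from Kane and Nelson [10]. The part we have not seen elsewhere is the rebalanced charging scheme, which reduces the concentration step to a single throw.

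### 1.2 Preliminaries

We write $a=(1\pm\epsilon)b$ for $|a-b|\le\epsilon b$, and $\mathrm{nnz}(x)$ for the number of non-zero entries of $x$. For a random variable $X$ and $k\ge1$, we use the norm $\|X\|_{L^k}=(\mathbf E|X|^k)^{1/k}$. Logarithms inside asymptotic notation are understood to be at least $1$. A *random sign vector* is a uniformly random element of $\{-1,1\}^n$.

**Definition 1.1** (Tensorized Random Projection [11])**.** *Let $u^{\ell,j}$, for $\ell\in[m]$ and $j\in[q]$, be independent random sign vectors. The Tensorized Random Projection is the matrix $S\in\mathbb R^{m\times n^q}$ with $\ell$-th row $m^{-1/2}\,u^{\ell,1}\otimes\cdots\otimes u^{\ell,q}$.*

**Definition 1.2** (CountSketch [7])**.** *Let $h:[n]\to[t]$ be a uniformly random function and let $s$ be an independent random sign vector. A CountSketch with $t$ rows is the linear map $\mathbb R^n\to\mathbb R^t$ sending $e_i$ to $s_ie_{h(i)}$.*

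## 2 Main Theorem and its Proof

The sketch in [13] is a product $S\cdot T$, where $T$ is a tensor product of CountSketch matrices. Our argument does not need $T$. We allow for it so that the result also covers the exact construction of [13].

**Theorem 2.1.** *Let $q\ge1$ be a constant and let $0<\epsilon,\delta<1$. There is an $m_0=O(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^q(1/\delta))$ such that the following holds for all $n$ and all $m\ge m_0$. Let $T$ be either the identity on $\mathbb R^{n^q}$ or a tensor product of $q$ independent CountSketch matrices with $t\ge72q/(\epsilon^2\delta)$ rows each. Let $S$ be an independent Tensorized Random Projection with $m$ rows, acting on the output of $T$. Then every fixed $x\in\mathbb R^{n^q}$ satisfies*

$$\Pr\big[\|STx\|_2^2=(1\pm\epsilon)\|x\|_2^2\big]\ge1-\delta.$$

*If $x=x^1\otimes\cdots\otimes x^q$, then $STx$ can be computed in $O(m\sum_{j=1}^q\mathrm{nnz}(x^j))$ time.*

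Theorem 2.1 of [13] is the case $m=\Theta(\epsilon^{-2}\log(1/(\epsilon\delta))+\epsilon^{-1}\log^q(1/(\epsilon\delta)))$ and $t=\Theta(q^3/(\epsilon^2\delta))$. Section 2.1 contains the whole proof of (1). Section 2.2 treats the optional map $T$, and Section 2.3 combines the two.

### 2.1 Bound on the Sketch Size

**Theorem 2.2.** *Let $n,q\ge1$ and $0<\epsilon,\delta<1$, and let $p$ be the smallest even integer with $p\ge\log_2(1/\delta)$. Let $S\in\mathbb R^{m\times n^q}$ be a Tensorized Random Projection with*

$$m\ge\max\left\{\frac{36\cdot3^q\,p}{\epsilon^2},\ \frac{6\,(3p)^q}{\epsilon}\right\}.$$

*Then every fixed $x\in\mathbb R^{n^q}$ satisfies $\Pr[\|Sx\|_2^2=(1\pm\epsilon)\|x\|_2^2]\ge1-\delta$.*

*Proof.* We may assume $\|x\|_2=1$. The variables $Z_\ell=\langle u^{\ell,1}\otimes\cdots\otimes u^{\ell,q},x\rangle^2-1$ are independent, and $\|Sx\|_2^2-1=\frac1m\sum_\ell Z_\ell$. Lemma 2.3 below shows that $\mathbf E[Z_\ell]=0$ and that $\mathbf E|Z_\ell|^k\le1^q\cdot3^q\cdots(2k-1)^q$ for $k\ge2$. Put $\theta=\epsilon/6$ and define

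$$c_1=\theta,\qquad c_2=3^q/\theta,\qquad c_k=(2k-1)^q\quad\text{for }k\ge3.$$

Then

$$\big|\mathbf E[Z_\ell^k]\big|\le c_1c_2\cdots c_k\qquad\text{for every }k\ge1, \tag{2}$$

because the left side is zero for $k=1$, and $\theta$ cancels for $k\ge2$.

Expanding the $p$-th power gives

$$\mathbf E\big[(\|Sx\|_2^2-1)^p\big]=\frac1{m^p}\sum_{\ell_1,\dots,\ell_p\in[m]}\mathbf E[Z_{\ell_1}\cdots Z_{\ell_p}]. \tag{3}$$

View $\ell_1,\dots,\ell_p$ as the bins hit by $p$ balls thrown in turn, independently and uniformly, into $m$ bins. Charge a ball $c_k$ if it is the $k$-th to land in its bin. By independence, $\mathbf E[Z_{\ell_1}\cdots Z_{\ell_p}]$ factors over the occupied bins, so by (2) it is at most the product of the $p$ charges. Hence (3) is at most the expected product of the charges.

Consider any one throw, and condition on all earlier throws. Let $k_1,\dots,k_m$ be the current loads of the bins, so that $\sum_\ell k_\ell<p$. The ball is charged $c_{k_\ell+1}$ if it lands in bin $\ell$. There are three kinds of bin:

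- At most $m$ bins are empty, and each has charge $\theta$.
- At most $p$ bins hold one ball, and each has charge $3^q/\theta$.
- Every other bin has charge $(2k_\ell+1)^q\le(3k_\ell)^q$. These charges sum to at most $(\sum_\ell3k_\ell)^q\le(3p)^q$.

By the assumption on $m$, the conditional expectation of the charge is therefore

$$\frac1m\sum_{\ell=1}^m c_{k_\ell+1}\ \le\ \theta+\frac{3^qp}{\theta m}+\frac{(3p)^q}{m}\ \le\ 3\theta\ =\ \frac\epsilon2. \tag{4}$$

Applying (4) to the last ball, then to the one before it, and so on, shows that the expected product of the charges is at most $(\epsilon/2)^p$. Since $p$ is even, Markov's inequality gives

$$\Pr\big[\,|\|Sx\|_2^2-1|>\epsilon\,\big]\le\epsilon^{-p}(\epsilon/2)^p=2^{-p}\le\delta.\qquad\square$$

**Lemma 2.3.** *Let $u^1,\dots,u^q$ be independent random sign vectors and let $x\in\mathbb R^{n^q}$ be a unit vector. Put $Y=\langle u^1\otimes\cdots\otimes u^q,x\rangle$ and $Z=Y^2-1$. Then $\mathbf E[Z]=0$, and $\mathbf E|Z|^k\le N_k^q$ for every integer $k\ge2$, where $N_k=1\cdot3\cdots(2k-1)$.*

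*Proof.* We show by induction on $q$ that for $x$ of any norm and every integer $k\ge1$,

$$\mathbf E[Y^{2k}]\le N_k^q\,\|x\|_2^{2k},\qquad\text{with equality if }k=1. \tag{5}$$

For $q=1$, the left side is the sum of $x_{i_1}\cdots x_{i_{2k}}$ over the tuples in which every index occurs an even number of times. These terms are non-negative. Each such tuple is constant on the pairs of at least one of the $N_k$ pairings of $[2k]$. The tuples that are constant on the pairs of a given pairing contribute exactly $\|x\|_2^{2k}$. This proves (5) for $q=1$.

For $q>1$, cut $x$ into blocks $x_{(1)},\dots,x_{(n)}\in\mathbb R^{n^{q-1}}$. Then $Y=\sum_iu^1_iY_i$, where $Y_i=\langle u^2\otimes\cdots\otimes u^q,x_{(i)}\rangle$. Apply the case $q=1$ conditionally on $u^2,\dots,u^q$, then the triangle inequality, and then the induction hypothesis:

$$\|Y^2\|_{L^k}\le N_k^{1/k}\Big\|\sum_iY_i^2\Big\|_{L^k}\le N_k^{1/k}\sum_i\|Y_i^2\|_{L^k}\le N_k^{q/k}\sum_i\|x_{(i)}\|_2^2=N_k^{q/k}\|x\|_2^2.$$

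Every step is an equality when $k=1$. This proves (5), and in particular $\mathbf E[Z]=0$ for unit $x$.

Finally, for $k\ge2$ we have $|Z|^k\le(1+Z)^k-Z$. For $Z\ge0$ this follows from the binomial theorem, and for $-1\le Z\le0$ it follows from $|Z|^k\le-Z$. Taking expectations gives $\mathbf E|Z|^k\le\mathbf E[Y^{2k}]\le N_k^q$. $\square$

### 2.2 Composing with CountSketch

This section is needed only when $T$ is not the identity. It repeats the usual variance calculation for CountSketch one mode at a time, in the manner of [13, Appendix B] and [1, Section 4.1].

**Theorem 2.4.** *Let $0<\epsilon,\delta<1$ and $T=T^1\otimes\cdots\otimes T^q$, where the $T^j$ are independent CountSketch matrices with $t\ge4q/(\epsilon^2\delta)$ rows. Then every fixed $x\in\mathbb R^{n^q}$ satisfies $\Pr[\|Tx\|_2^2=(1\pm\epsilon)\|x\|_2^2]\ge1-\delta$.*

*Proof.* Assume $\|x\|_2=1$. We obtain $Tx$ by applying $T^j$ along the $j$-th mode, for $j=1,\dots,q$ in turn. Let $y$ and $y'$ be the tensors before and after step $j$, and let $y_1,\dots,y_n$ be the slices of $y$ along that mode. If $h$ and $s$ define $T^j$, then

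$$\|y'\|_2^2=\|y\|_2^2+2\sum_{i<i'}s_is_{i'}\,\mathbf 1[h(i)=h(i')]\,\langle y_i,y_{i'}\rangle.$$

Given $y$, the summands have mean zero and are uncorrelated. So $\|y'\|_2^2$ has conditional mean $\|y\|_2^2$ and conditional variance $\frac4t\sum_{i<i'}\langle y_i,y_{i'}\rangle^2\le\frac2t\|y\|_2^4$.

After $q$ steps we have $\mathbf E\|Tx\|_2^2=1$ and $\mathbf E\|Tx\|_2^4\le(1+2/t)^q\le1+4q/t$, using $2q/t\le1$. Thus $\mathbf E[(\|Tx\|_2^2-1)^2]\le4q/t\le\epsilon^2\delta$, and Markov's inequality finishes the proof. $\square$

### 2.3 Proof of Theorem 2.1

*Proof.* Let $m_0$ be the threshold of Theorem 2.2 for the parameters $\epsilon/3$ and $\delta/2$. Here $p<\log_2(1/\delta)+3$, so $m_0$ has the stated order.

If $T$ is the identity, the norm guarantee follows from Theorem 2.2. Otherwise, apply Theorem 2.4 to $x$. Then condition on $T$ and apply Theorem 2.2 to $Tx\in\mathbb R^{t^q}$. Use the parameters $\epsilon/3$ and $\delta/2$ both times. Both conclusions hold with probability at least $1-\delta$, and they imply the guarantee because $(1-\epsilon/3)^2\ge1-\epsilon$ and $(1+\epsilon/3)^2\le1+\epsilon$.

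For the running time, write $T=T^1\otimes\cdots\otimes T^q$ in both cases. If $x=x^1\otimes\cdots\otimes x^q$, then

$$(STx)_\ell=m^{-1/2}\prod_{j=1}^q\langle u^{\ell,j},T^jx^j\rangle.$$

Each $T^jx^j$ has at most $\mathrm{nnz}(x^j)$ non-zero entries and is computed in $O(\mathrm{nnz}(x^j))$ time. Each of the $m$ coordinates therefore takes $O(\sum_j\mathrm{nnz}(x^j))$ time. $\square$

## 3 Conclusion

The two terms in the size of a Tensorized Random Projection come from two kinds of collision. Second balls in a bin account for $\epsilon^{-2}\log(1/\delta)$, and later balls account for $\epsilon^{-1}\log^q(1/\delta)$.

The distribution of the factors enters only through the case $q=1$ of (5), which is an equality for standard Gaussian vectors. Theorem 2.2 therefore holds for Gaussian factors with the same constants. We leave open whether a similar charging scheme for trace moments can reduce the logarithmic factors in the subspace embedding bound of Beretta and Musco [4].

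## A Note on Previous Analyses of the Sketch

Nothing in this appendix is used in the proofs above.

**The proof of Meister, Sarlos and Woodruff.** The argument in [13] splits the error into diagonal and off-diagonal parts. The first is handled by induction on $q$, starting from the Johnson-Lindenstrauss lemma. The second is handled by the Hanson-Wright inequality, which requires tail bounds for the operator and Frobenius norms of a random matrix. The Frobenius bound uses a dyadic level-set decomposition. Union bounds introduce a dependence on $n$, which CountSketch then removes. Section 2.1 needs none of these steps.

**The proof of Ahle and Knudsen.** The argument for [2, Theorem 2] has four steps.

1. Khintchine's inequality is quoted and extended to tensor products.
2. The squared coordinates are centered by symmetrization.
3. Latała's theorem is quoted, in the form
$$\Big\|\sum_{\ell=1}^mZ_\ell\Big\|_{L^p}\asymp\sup\Big\{\frac ps\Big(\frac mp\Big)^{1/s}\|Z_1\|_{L^s}\ :\ \max\{2,p/m\}\le s\le p\Big\}.$$
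4. This supremum is estimated for moments growing like $s^q$, in a separately proved corollary [2, Corollary 2].

Lemma 2.3 covers steps 1 and 2, including the proof of Khintchine's inequality. The simplification is in steps 3 and 4, which contain the whole concentration argument. Both steps, together with the proof of Latała's theorem behind them, are replaced by (2)–(4).

The direct argument also gives smaller constants. Tracking the constants in the earlier proof for $q=2$ and Gaussian factors, Bujanović et al. [6, Theorem 3] obtain $C^2\epsilon^{-2}\log(1/\delta)+C\epsilon^{-1}\log^2(1/\delta)$ rows with $C=128e^4$. In the same case Theorem 2.2 requires $\max\{324\,\epsilon^{-2}p,\ 54\,\epsilon^{-1}p^2\}$ rows, with $p<\log_2(1/\delta)+2$.

**Other routes.** Two familiar shortcuts fall short of (1). Hypercontractivity applied to the degree-$2q$ polynomial $\|Sx\|_2^2$ gives $O(\epsilon^{-2}\log^{2q}(1/\delta))$ rows, as in [15]. Truncating each $Z_\ell$ at order $\log^q(m/\delta)$ and applying Bernstein's inequality gives a second term of order $\epsilon^{-1}\log(1/\delta)\log^q(m/\delta)$. Sharp heavy-tail inequalities such as those of [3] avoid this loss. That route still starts from the one-row estimate, and must then convert moments to tails, choose a truncation level, and bound a truncated moment generating function.
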